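# A Cube-Root Law for the Amplification of Disentangled Feature Importance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disentangled feature importance (DFI) scores independent Gaussian latent coordinates and passes these scores to the observed features through squared derivatives of an optimal transport decoder. For standardized Gaussian features and unregularized transport, this last step preserves total importance. We determine how much importance it can create when the features are only log-concave. With $d$ standardized features and entropic level $\varepsilon\ge0$, the worst-case value of the $k$th largest amplification factor is, up to universal constants, $\min\{t,t^{1/3}\}$ with $t=d/(k+\varepsilon^2)$. In particular, total importance can be multiplied by a factor of order $d^{1/3}$, even within any fixed Kullback–Leibler distance of a Gaussian law, and for additive latent signals this order cannot be exceeded. The upper bound rests on an estimate for blocks of third derivatives of the transport potential that is uniform in the dimension and the regularization. The lower bound perturbs a Gaussian by a function of the distance to a lattice.

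## 1 Introduction

An importance score is usually read as a share of what a model explains. This reading requires the scores to add up to something comparable with the explained variance, which is difficult to arrange when the features are dependent.

Du, Roeder and Wasserman (2025) proposed disentangled feature importance for this setting. They couple the features $X\in\mathbb R^d$ to a standard Gaussian vector $Z$ by entropic optimal transport and give each $Z_j$ its total Sobol index $\phi_{Z_j}$. They then pass this score to $X_l$ with weight $(\partial_jS_l)^2$, where $S(z)=\mathbb E[X\mid Z=z]$. Their model case is the following.

**Example 1 (Gaussian features).** Let $X\sim\mathcal N(0,\Sigma)$ with unit variances, and use unregularized transport. Then $S(z)=\Sigma^{1/2}z$, and the weights $(\Sigma^{1/2})_{jl}^2$ form a doubly stochastic matrix. Hence $\sum_l\phi_{X_l}=\sum_j\phi_{Z_j}$, whatever the correlations are. For a linear model this is the decomposition of $R^2$ due to Genizi (1993).

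For other laws the decoder is nonlinear, and the weights leaving a latent coordinate need not sum to one. We ask how much importance the attribution step can then create. Some shape constraint is needed, since a gap in the support already makes the unregularized decoder discontinuous when $d=1$. We assume that $X$ has a log-concave density and put no restriction on its correlations.

### 1.1 Contributions

- **The exact order of amplification.** Theorem 1 determines the worst case simultaneously in the dimension, the number of amplified coordinates and the regularization level, without logarithmic losses.
- **Block estimates for the decoder.** Theorem 2 bounds every block of weights in terms of its size alone. Without regularization, the weights leaving one latent coordinate have total mean at most $1+\sqrt2\,d^{1/3}$.
- **Nearly Gaussian extremal laws.** Theorem 3 attains the order $d^{1/3}$ with laws that are close to Gaussian and have all correlations at most $1/2$.
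- **Consequences for the scores.** For additive latent signals, a group of $g$ features can receive order $g^{1/3}$ times the total latent importance, and no more (Corollary 1). In the model $Y=X_1+\text{noise}$, the scores of the other features can sum to order $d^{1/3}$ (Corollary 2).

### 1.2 Notation

We write $\gamma_d=\mathcal N(0,I_d)$ and $[d]=\{1,\dots,d\}$. The class $\mathcal P_d$ consists of the laws on $\mathbb R^d$ with a log-concave density, mean zero and unit coordinate variances. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. For a matrix $M$, the principal submatrix indexed by $J$ is $M_J$, and $M_J^2=(M_J)^2$. Euclidean and Hilbert–Schmidt norms are written $|\cdot|$, while $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2$ of the standard Gaussian measure.

Let $\hat f(\alpha)$ be the coefficients of $f$ in the orthonormal Hermite basis, and put $|\alpha_G|=\sum_{l\in G}\alpha_l$. If $\nabla_G$ is the gradient in the coordinates $G\subseteq[d]$, then
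$$
\begin{gathered}
\|\nabla_Gf\|^2=\sum_\alpha|\alpha_G|\hat f(\alpha)^2,\qquad
\|\nabla_G^2f\|^2=\sum_\alpha|\alpha_G|(|\alpha_G|-1)\hat f(\alpha)^2,\\
\mathbb E\operatorname{Var}(f(Z)\mid Z_{-j})=\sum_{\alpha_j\ge1}\hat f(\alpha)^2 .
\end{gathered}\tag{1}
$$
Derivatives are distributional, and their norms may be infinite.

## 2 Amplification of feature importance

### 2.1 Amplification factors

Let $X\sim P$ and $\varepsilon\ge0$. The law of $(X,Z)$ is the unique coupling $\pi$ of $P$ and $\gamma_d$ that minimizes
$$
\int|x-z|^2\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,P\otimes\gamma_d),\tag{2}
$$
where the second term is absent if $\varepsilon=0$. An outcome $Y$ is square integrable and independent of $Z$ given $X$. With $\eta(z)=\mathbb E[Y\mid Z=z]$, the scores of Du et al. (2025) are
$$
\phi_{Z_j}=\mathbb E\operatorname{Var}(\eta(Z)\mid Z_{-j}),\qquad
\phi_{X_l}=\sum_{j=1}^d\mathbb E\big[\operatorname{Var}(\eta(Z)\mid Z_{-j})\,(\partial_jS_l(Z))^2\big].
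$$
Define the mean weights and the *amplification factors* by
$$
\theta_{jl}=\|\partial_jS_l\|^2,\qquad A_j=\sum_{l=1}^d\theta_{jl}.
$$
The decoder is a gradient, so $\theta_{jl}=\theta_{lj}$ and $A_j=\|\nabla S_j\|^2$. We order the factors as $A_{(1)}\ge\dots\ge A_{(d)}$.

If $\eta$ is additive in the latent coordinates, its conditional variances are constant, and
$$
\sum_j\phi_{Z_j}=\operatorname{Var}\eta(Z),\qquad
\phi_{X_l}=\sum_j\theta_{jl}\phi_{Z_j},\qquad
\sum_l\phi_{X_l}=\sum_jA_j\phi_{Z_j}.\tag{3}
$$
Thus one unit of importance on $Z_j$ becomes $A_j$ units on the features.

**Proposition 1 (Conservation characterizes the Gaussian).** *Let $\varepsilon=0$, and let $P$ have mean zero and unit variances. Then $A_j\ge1$ for every $j$. Equality holds for all $j$ if and only if $P$ is Gaussian.*

### 2.2 Earlier bounds

For linear reallocation rules, Chang and Chen (2026) identify row sums different from one as a source of bias. We know of no earlier study of these sums for a nonlinear decoder. Some bounds can be deduced from regularity theory, because $H=\nabla S\succeq0$ gives $A_j\le\mathbb E[H_{jj}\|H\|_{\rm op}]$, while $\mathbb EH_{jj}=\mathbb E[X_jZ_j]\le1$. Table 1 lists them.

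| Method | Reference | Law $P=e^{-W}$ | Covers $\varepsilon>0$ | Bound on $A_{(1)}$ |
|---|---|---|---|---|
| Contraction | Caffarelli (2000); Chewi and Pooladian (2023) | $\nabla^2W\succeq aI$ | yes | $a^{-1/2}$, which is at least $\lVert\Sigma\rVert_{\rm op}^{1/2}$ |
| Diameter bound | Gwóźdź (2026) | log-concave, support of diameter $D$ | no | $D/\sqrt{2\pi}$, which is at least $c\sqrt d$ |
| Integrated Monge–Ampère identities | Kolesnikov (2013); Zhang (2026) | log-concave | no | $C\sqrt d$ |
| Block estimates | this paper | log-concave | yes | $Cd^{1/3}$, sharp |

*Table 1. Bounds for standardized features with correlation matrix $\Sigma$. The first three rows show what the cited methods yield for $A_{(1)}$; those papers do not consider this quantity.*

The closest work integrates the twice differentiated Monge–Ampère equation against functions of the Hessian. This method was developed by Kolesnikov (2013, 2014) and Klartag and Kolesnikov (2015); see Colombo and Fathi (2021) for related growth bounds. Recent uses with a Gaussian source include OpenAI (2026), Kipp and Milman (2026) and Zhang (2026). The case $J=G=[d]$, $\varepsilon=0$ of Theorem 2 follows from the computation behind Zhang's inequality (3.5), and we do not claim it as new.

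For the moment map of an isotropic log-concave law, Chen and Klartag (2026) bound the trace of the mean squared Hessian, and Milman (2026) bounds the whole matrix by $161I$. Since $A_j=(\mathbb EH^2)_{jj}$, Theorem 3 shows that an anisotropic analogue for the Brenier map, $\mathbb EH^2\preceq C\Sigma$, is false.

## 3 The cube-root law

Put $\omega(t)=\min\{t,t^{1/3}\}$.

**Theorem 1 (Worst-case amplification).** *For all integers $1\le k\le d$ and all $\varepsilon\ge0$,*
$$
c\,\omega\Big(\frac d{k+\varepsilon^2}\Big)\ \le\ \sup_{P\in\mathcal P_d}A_{(k)}\ \le\ C\,\omega\Big(\frac d{k+\varepsilon^2}\Big).
$$

The median factor is therefore bounded by a universal constant, while the largest can be of order $d^{1/3}$. No fixed level of regularization changes this order. To keep every factor bounded over $\mathcal P_d$, one needs $\varepsilon$ to be at least of order $\sqrt d$.

### 3.1 Upper bounds for blocks of weights

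For $\varepsilon>0$ we use the Kannan–Lovász–Simonovits (KLS) theorem. It states that there is a universal constant $K$ such that every log-concave vector $\xi$ with identity covariance, in any dimension, satisfies
$$
\operatorname{Var}f(\xi)\le K\,\mathbb E|\nabla f(\xi)|^2\tag{4}
$$
for locally Lipschitz, square integrable $f$ (Bizeul, Klartag and Lehec, 2026, Theorem 1.1; see also Song and Zhang, 2026; Balasubramanian and Kasiviswanathan, 2026; Milman, 2026). The results for $\varepsilon=0$, and Theorem 3 for all $\varepsilon$, do not use (4).

**Theorem 2 (Block estimates).** *Let $P\in\mathcal P_d$, and let $J,G\subseteq[d]$ have sizes $k,g\ge1$. Put $\kappa=1$ if $\varepsilon=0$ and $\kappa=4K$ if $\varepsilon>0$. Then:*

(i) $\displaystyle\sum_{j\in J}\|\nabla_G^2S_j\|^2\le\kappa(\kappa+1)\,k^{1/3}g^{2/3}$;

(ii) $\displaystyle\frac1k\sum_{j\in J}\sum_{l\in G}\theta_{jl}\le1+\sqrt{\kappa(\kappa+1)}\,(g/k)^{1/3}$;

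(iii) *if $k\le g$, the left side of* (ii) *is at most $C\,\omega\big(g/(k+\varepsilon^2)\big)$.*

Neither $d$ nor $\Sigma$ appears in these bounds. The exponent comes from the symmetry of the third derivative of the potential. Each of its three indices gives a weighted estimate, and Hölder's inequality makes the weights cancel (Lemma C.1).

For $\varepsilon>0$ there is no Monge–Ampère equation. In its place we use the pairing of the Brascamp–Lieb and Cramér–Rao inequalities introduced by Chewi and Pooladian (2023). We retain the deficit in the first of these, which controls third derivatives (Lemma C.2).

### 3.2 Lower bounds near the Gaussian

**Theorem 3 (Nearly Gaussian extremal laws).** *There is a universal constant $t_0$ with the following property. Suppose that $k\ge1$, $t=d/(k+\varepsilon^2)\ge t_0$ and $0<\Delta\le1$. Then there are a law $P\in\mathcal P_d$, with correlation matrix $\Sigma$, and a set $B$ of at least $k$ coordinates such that*
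$$
\max_{l\ne m}|\Sigma_{lm}|\le\tfrac12,\qquad
\mathrm{KL}\big(P\,\|\,\mathcal N(0,\Sigma)\big)\le\Delta,\qquad
\sum_{l\notin B}\theta_{jl}\ge c\,\Delta\,t^{1/3}\quad\text{for all }j\in B.
$$

Here is the heuristic for $k=1$ and $\varepsilon=0$. A semiconvex function on $\mathbb R^n$ can have fluctuations of order one at Hermite degrees of order $n$. We use such a function to make one factor depend weakly on $n$ others. The transport registers this dependence in the mixed derivatives of its potential. If the $n$ factors have standard deviation of order $n$, those derivatives have total squared norm of order $n$. A factor of that size is the principal component of a block of about $n^2$ standardized features, so $d\asymp n^3$.

The semiconvex function we use is a periodic counterpart of the random polytopes of large Gaussian perimeter in Nazarov (2003), which suggested the construction.

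## 4 Properties of the scores

Call an outcome *$k$-spread* if $\eta$ is additive and nonconstant, and $\max_j\phi_{Z_j}\le k^{-1}\sum_j\phi_{Z_j}$. Every outcome with a nonconstant additive $\eta$ is $1$-spread. Du et al. (2025) score a group of features by $\phi_{X_G}=\sum_{l\in G}\phi_{X_l}$.

**Corollary 1 (Group and total importance).** *Let $G\subseteq[d]$ have size $g\ge k$. Taking the supremum over $P\in\mathcal P_d$ and all $k$-spread outcomes,*
$$
\sup\frac{\phi_{X_G}}{\sum_j\phi_{Z_j}}\asymp\omega\Big(\frac g{k+\varepsilon^2}\Big).
$$

With $G=[d]$, a signal spread over a fixed fraction of the latent coordinates is amplified by a bounded factor. Large amplification of an additive signal requires it to be concentrated on few coordinates.

The same order appears for the simplest model that is linear in the observed features.

**Corollary 2 (One active feature).** *Let $Y=X_1+\zeta$, where $\zeta$ is independent centered noise, so that the explained variance is one.*

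(i) $\displaystyle\sup_{P\in\mathcal P_d}\sum_j\phi_{Z_j}\asymp\omega\big(d/(1+\varepsilon^2)\big)$.

(ii) *If $\varepsilon\le1$ and $d\ge C$, some $P\in\mathcal P_d$ has $\sum_{l\ne1}\phi_{X_l}\ge c\,d^{1/3}$.*

**Example 1 (Continued).** For Gaussian features and $\varepsilon=0$, the latent and attributed scores in this model both sum to one. The law used in Corollary 2 can be taken close to the Gaussian with the same correlation matrix. Replacing the transport by whitening can thus change the total score by a factor that is unbounded in $d$, even when the Gaussian fit is good.

## 5 Discussion

Conservation of total importance is special to Gaussian features. Under log-concavity, amplification remains bounded for most latent coordinates and follows a cube-root law for the worst ones. For additive signals, dividing the weights that leave $Z_j$ by $A_j$ restores conservation. When $\varepsilon=0$, Proposition 1 and Theorem 1 give the range of this correction.

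The results have three limitations. First, the constant in Theorem 3 is very small and $t_0$ is very large, so the construction settles the order of growth without predicting the effect in a data set of ordinary size. Second, for signals with interactions the weights can be correlated with the conditional variances, and we do not prove an upper bound matching Corollary 2(ii). Third, our extremal laws contain large correlated blocks, and we have not determined the worst case for a prescribed correlation matrix.

# Appendix

**Outline.**

| Appendix | Content |
|---|---|
| A | Standard facts about the coupling; proof of Proposition 1 |
| B.1, B.2 | Proofs of Theorems 2 and 3 |
| B.3–B.5 | Proofs of Theorem 1 and Corollaries 1 and 2 |
| C.1 | Lemmas C.1 and C.2, used for the upper bound |
| C.2 | Lemmas C.3 and C.4, used for the lower bound |

Throughout, $\tau=\varepsilon/2$.

## A Proofs for Section 2

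### A.1 Facts about the coupling

In this subsection $P$ is centered and has a finite second moment.

**(F1) Potentials.** If $\tau=0$, then $X=\nabla\Phi(Z)$ for a convex function $\Phi$ (Brenier, 1991). If $\tau>0$, the minimizer of (2) is characterized by having a density
$$
\exp\{(x\cdot z-\Phi(z)-\Psi(x))/\tau\}
$$
with respect to $P\otimes\gamma_d$, where $\Phi$ and $\Psi$ are integrable (Nutz, 2022, Theorem 4.2). We take the versions
$$
\Phi(z)=\tau\log\int e^{(x\cdot z-\Psi(x))/\tau}dP(x),\qquad
\Psi(x)=\tau\log\int e^{(x\cdot z-\Phi(z))/\tau}d\gamma_d(z).
$$
Both are bounded below by Jensen's inequality. If $P$ has sub-Gaussian tails, both are therefore finite, smooth and convex, and
$$
S=\nabla\Phi,\qquad \tau\nabla^2\Phi(z)=\operatorname{Cov}(X\mid Z=z),\qquad \tau\nabla^2\Psi(x)=\operatorname{Cov}(Z\mid X=x).
$$
Moreover, $\tau^2\nabla^3\Phi(z)$ is the third central moment tensor of $X$ given $Z=z$. The law of $Z$ given $X$ is $1$-strongly log-concave, so $0\prec\nabla^2\Psi\preceq I/\tau$.

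**(F2) Products.** If $P$ is a product over two orthogonal subspaces, the optimal coupling is the product of the two optimal couplings. Indeed, the cost is additive, and the entropy term is a mutual information, which is superadditive for independent inputs.

**(F3) Gaussians.** Given $\sigma>0$, let $\rho\in(0,1]$ solve $\sigma(1-\rho^2)=\tau\rho$. For $\tau>0$, a standard normal pair with correlation $\rho$ has density proportional to
$$
\exp\{(\sigma yz-\tfrac12\rho\sigma(y^2+z^2))/\tau\}
$$
with respect to $\gamma_1\otimes\gamma_1$. For every $\tau\ge0$, the decoder of $\mathcal N(0,\sigma^2)$ is therefore $z\mapsto mz$ with $m=\rho\sigma$. It satisfies $m^2+\tau m=\sigma^2$, so $m\ge\sigma^2/(\sigma+\tau)$.

**(F4) Continuity.** If $P_i\to P$ in the Wasserstein distance $W_2$, all Hermite coefficients of the decoders converge. To see this, glue the minimizer for $P$ to a $W_2$-optimal coupling of $P$ and $P_i$. The resulting competitors for $P_i$ have convergent transport costs and, by data processing, no larger entropy term. Lower semicontinuity and uniqueness then give weak convergence of the minimizers. The product of $X_l$ with a fixed polynomial in $Z$ is bounded in $L_{3/2}$ along the sequence, so its expectation converges. In particular, the identities $\partial_jS_l=\partial_lS_j$ pass to the limit.

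### A.2 Proof of Proposition 1

Since $X_j=S_j(Z)$, we have $\hat S_j(0)=0$ and $\sum_\alpha\hat S_j(\alpha)^2=1$. By (1),
$$
A_j=\sum_\alpha|\alpha|\hat S_j(\alpha)^2\ge1,
$$
with equality exactly when $S_j$ is linear. The whole map $S$ is linear exactly when $P$ is Gaussian. ∎

## B Proofs of the main results

### B.1 Proof of Theorem 2

**Step 1: Reduction to regular laws.** Call a density $e^{-W}$ *regular* if $W$ is smooth and $aI\preceq\nabla^2W\preceq bI$ for some $0<a\le b<\infty$. Every $P\in\mathcal P_d$ is a $W_2$-limit of regular members of $\mathcal P_d$: convolve with a narrow Gaussian, multiply by a wide Gaussian, normalize and standardize. By (F4), (1) and Fatou's lemma, it suffices to treat regular $P$.

Write $H=\nabla^2\Phi\succ0$, and define
$$
Q_{ij}=\operatorname{tr}\big(H^{-1}(\partial_iH)H^{-1}(\partial_jH)\big),\qquad T_J=\operatorname{tr}(H_J^2Q_J).
$$
The matrix $Q$ is positive semidefinite. Steps 2 and 3 prove that, for every nonempty $J$,
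$$
\mathbb ET_J\le\kappa\,\mathbb E\operatorname{tr}H_J^2<\infty.\tag{5}
$$

**Step 2: Proof of (5) for $\tau=0$.** The potential is smooth (Cordero-Erausquin and Figalli, 2019). Caffarelli's (2000) contraction theorem, applied in both directions, gives $b^{-1/2}I\preceq H\preceq a^{-1/2}I$. Let
$$
\mathcal Lf=\operatorname{tr}(H^{-1}\nabla^2f)-\nabla W(S)\cdot\nabla f.
$$
For smooth $f$ and $\chi\in C_c^\infty$,
$$
\mathbb E[\chi\mathcal Lf]=-\mathbb E[\nabla\chi^\top H^{-1}\nabla f],\qquad
\mathcal LH=Q+H\nabla^2W(S)H-I\succeq Q-I.
$$
The second identity comes from differentiating $\log\det H=W(S)-|z|^2/2+\text{const}$ twice. Both are in Klartag and Kolesnikov (2015, Section 3).

Take $f=\frac13\operatorname{tr}H_J^3$. Since $M\mapsto\operatorname{tr}M^3$ is convex on positive definite matrices,
$$
\mathcal Lf\ge\operatorname{tr}\big(H_J^2(\mathcal LH)_J\big)\ge T_J-\operatorname{tr}H_J^2 .
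$$
The two-sided bounds on $H$ show that $T_J$ dominates a positive multiple of $\sum_{j\in J}|\partial_jH|^2\ge|\nabla H_J|^2$. Hence $|\nabla f|\le C'\sqrt{T_J}$, where $C'$ denotes constants that depend on $P$.

Choose $\chi_s\in C_c^\infty$ with $0\le\chi_s\le1$, $|\nabla\chi_s|\le1/s$ and $\chi_s=1$ on the ball of radius $s$. Integration against $\chi_s^2$ gives
$$
\mathbb E[\chi_s^2T_J]\le\mathbb E\operatorname{tr}H_J^2+\frac{C'}s\big(\mathbb E[\chi_s^2T_J]\big)^{1/2}.
$$
Letting $s\to\infty$ proves (5) with $\kappa=1$.

**Step 3: Proof of (5) for $\tau>0$.** By (F1), the negative log-density of $X$ given $Z=z$ has Hessian $\nabla^2W+\nabla^2\Psi/\tau$. This conditional law is regular and $a$-strongly log-concave, so $H$ is bounded.

The negative log-density of $Z$ given $X$ has Hessian $I+H/\tau$. The Cramér–Rao inequality (Chewi and Pooladian, 2023, Lemma 2) gives $\operatorname{Cov}(Z\mid X)\succeq(\mathbb E[I+H(Z)/\tau\mid X])^{-1}$. Consequently,
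$$
\big(\nabla^2W+\nabla^2\Psi/\tau\big)^{-1}(X)\preceq\tau\,\nabla^2\Psi(X)^{-1}\preceq\tau^2I+\tau\,\mathbb E[H(Z)\mid X].
$$
Let $Z^*$ be a conditionally independent copy of $Z$ given $X$. Apply Lemma C.2 to the law of $X$ given $Z$. In its notation, the covariance is $\tau H$ and $|M_v|^2=\tau^2v^\top Qv$. Its two conclusions become
$$
Q\preceq\frac{4K}\tau H,\qquad
Q(Z)\preceq4K\Big(I+\frac{\mathbb E[H(Z^*)\mid Z]-H(Z)}\tau\Big).\tag{6}
$$
Put $M=H_J(Z)$ and $N=H_J(Z^*)$. These matrices are exchangeable, so
$$
\mathbb E\operatorname{tr}\big(M^2(N-M)\big)=-\tfrac12\mathbb E\operatorname{tr}\big((M+N)(M-N)^2\big)\le0.
$$
Restrict the second inequality in (6) to $J$, multiply by $M^2$, and take the expected trace. This proves (5) with $\kappa=4K$.

**Step 4: Interpolation.** By (1) and Cauchy–Schwarz, any vector-valued $f$ satisfies
$$
\|\nabla_Gf\|^4\le\|f\|^2\big(\|\nabla_Gf\|^2+\|\nabla_G^2f\|^2\big).\tag{7}
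$$
We apply this to $S_J=(S_j)_{j\in J}$, for which $\|S_J\|^2\le k$. Lemma C.1 and Hölder's inequality give
$$
\|\nabla_G^2S_J\|^2\le(\mathbb ET_J)^{1/3}(\mathbb ET_G)^{2/3}.\tag{8}
$$

First take $G=J$, and put $m_J=\mathbb E\operatorname{tr}H_J^2=\|\nabla_JS_J\|^2$. From (5), (7) and (8) we get $m_J^2\le k(1+\kappa)m_J$. Thus, for every set $J$,
$$
\mathbb ET_J\le\kappa(\kappa+1)|J|.\tag{9}
$$
Inserting (9) for $J$ and for $G$ into (8) proves (i).

Let $x$ be the left side of (ii), so that $kx=\|\nabla_GS_J\|^2$. Then (7) and (i) give $x^2\le x+\kappa(\kappa+1)(g/k)^{2/3}$, which implies (ii).

**Step 5: Large regularization.** Let $\tau>0$, and put $x_j=\sum_{l\in G}\theta_{jl}$. We have $H_{jj}\le\mathbb E[X_j^2\mid Z]/\tau$, and a standardized log-concave variable has sixth moment at most $C$. Hence $\mathbb EH_{jj}^3\le C\tau^{-3}$. The first inequality in (6) yields
$$
\mathbb ET_{\{j\}}=\mathbb E[H_{jj}^2Q_{jj}]\le C\tau^{-4}.
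$$
Now (7), (8) and (9) give $x_j^2\le x_j+C\tau^{-4/3}g^{2/3}$. Using also $H_{jl}^2\le H_{jj}H_{ll}$, we obtain the two bounds
$$
x_j\le1+C(g/\varepsilon^2)^{1/3},\qquad x_j\le Cg/\varepsilon^2 .
$$
Statement (iii) follows from (ii) if $\varepsilon^2\le k$, from the first bound if $k<\varepsilon^2\le g$, and from the second if $\varepsilon^2>g$. ∎

### B.2 Proof of Theorem 3

Let $L$ be a large universal integer, and put $t_0=L^{11}$. The constants in Steps 1–5 do not depend on $L$.

**Step 1: Parameters.** Set
$$
r=L\sqrt{k+\varepsilon^2},\qquad n=\lfloor(d/r^2)^{1/3}\rfloor,\qquad \delta=\frac{\sqrt\Delta}{4L^2}.
$$
Then $n\ge L^3$, $\tau\le r/L$ and $n^3r^2\le d\le8n^3r^2$.

Partition $[d]$ into blocks $B_0,\dots,B_n$ of sizes $q_0,\dots,q_n$. Take $q_0=\lceil L^4r^2\rceil$, which lies between $k$ and $d/2$, and take the other sizes as equal as possible. Thus $q_i\asymp n^2r^2$ for $i\ge1$.

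**Step 2: The law of the factors.** Take $\Lambda$ and $V$ from Lemma C.3, and put $p=e^{-\delta V}$. Parts (i) and (iii) of that lemma give
$$
c\delta^2\le\operatorname{Var}_\Lambda p\le\delta^2.
$$
For $v\in\mathbb R^n$, let $p_v(x)=\int p(x+sv)\,d\gamma_1(s)$. This averaging multiplies the Fourier coefficient of $p$ at $w\in\Lambda^*$ by $e^{-2\pi^2(w\cdot v)^2}$. If $v\sim\mathcal N(0,L^2I/n)$ and $w\neq0$, then
$$
\mathbb E_v\,e^{-4\pi^2(w\cdot v)^2}=(1+8\pi^2L^2|w|^2/n)^{-1/2}\le1/L .
$$
Also $\mathbb E_v|v|^2=L^2$ and $\mathbb E_v\|v\cdot\nabla V\|_\Lambda^2\le L^2$. By averaging the sum of the three normalized quantities, we can fix $v$ with
$$
|v|^2\le3L^2,\qquad\|v\cdot\nabla V\|_\Lambda^2\le3L^2,\qquad\operatorname{Var}_\Lambda p_v\le3\delta^2/L.\tag{10}
$$

Write $y=(y_0,y')\in\mathbb R\times\mathbb R^n$ and $\gamma=\gamma_{n+1}$. Define a density with respect to $\gamma$ by
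$$
h(y)=p(y'+y_0v)/c_h.
$$
Lemma C.3(ii) and (iii) give $1/4\le c_h\le1$. Hence $h\le4$ and
$$
\|h-1\|^2\asymp\delta^2,\qquad\mathrm{KL}(h\gamma\,\|\,\gamma)\le\|h-1\|^2\le C\delta^2.\tag{11}
$$
The Fisher informations $I_i=\int(\partial_i\log h)^2h\,d\gamma$ satisfy
$$
I_0\le18L^2\delta^2,\qquad\sum_{i\ge1}I_i\le n\delta^2.\tag{12}
$$
Up to a constant, the negative Lebesgue log-density of $h\gamma$ is
$$
\tfrac12\big(|y|^2-\delta|y'+y_0v|^2\big)+\delta\big(V+\tfrac12|\cdot|^2\big)(y'+y_0v).
$$
Both terms are convex, the first because $\delta(1+|v|^2)\le1$. So $U\sim h\gamma$ is log-concave, and it is centered because $h$ is even. Its variances $\sigma_i^2$ satisfy $|\sigma_i^2-1|\le\sqrt2\|h-1\|\le1/2$ when $L$ is large.

**Step 3: The features.** Let $\Gamma\sim\gamma_d$ be independent of $U$, and let $\bar\Gamma_i$ be its average over $B_i$. Define
$$
X_l=\frac{U_i}{\sqrt2\,\sigma_i}+\sqrt{\frac{q_i}{2(q_i-1)}}\,(\Gamma_l-\bar\Gamma_i),\qquad l\in B_i .
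$$
Each $X_l$ has variance one. Correlations equal $\frac12-\frac1{2(q_i-1)}$ within $B_i$, and $\frac12\operatorname{Corr}(U_i,U_{i'})$ between $B_i$ and $B_{i'}$.

For the orthonormal vectors $b_i=q_i^{-1/2}\mathbf 1_{B_i}$, we have $b_i\cdot X=D_iU_i$, where
$$
D_i=\sqrt{q_i/2}\,/\sigma_i,\qquad D_0\asymp L^2r,\qquad D_i\asymp nr\quad(i\ge1).\tag{13}
$$
The component of $X$ orthogonal to all the $b_i$ is independent of $U$, and is a nondegenerate Gaussian on that subspace. The law $P$ of $X$ therefore belongs to $\mathcal P_d$.

Replacing $U$ by a standard Gaussian in the definition of $X$ gives a Gaussian law from which $P$ has divergence $\mathrm{KL}(h\gamma\|\gamma)$. Among Gaussian laws, the divergence is smallest for $\mathcal N(0,\Sigma)$. By (11), $\mathrm{KL}(P\|\mathcal N(0,\Sigma))\le\Delta$ when $L$ is large.

Let $D=\operatorname{diag}(D_i)$, and let $\tilde\Phi$ be the potential for the law of $DU$. By (F2) and (F3),
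$$
S(z)=\sum_{i=0}^nb_i\,(\partial_i\tilde\Phi)(b_0\cdot z,\dots,b_n\cdot z)+Mz.\tag{14}
$$
Here $M$ is block diagonal, with blocks $m_i(I-b_ib_i^\top)$ and $m_i^2+\tau m_i=q_i/(2(q_i-1))$. Writing $\nabla'$ for the gradient in $y'$, we get
$$
\sum_{l\notin B_0}\theta_{jl}=q_0^{-1}\|\nabla'\partial_0\tilde\Phi\|^2,\qquad j\in B_0.\tag{15}
$$

**Step 4: The size of the transport.** Apply Lemma C.4 to $h$ and $D$, and use its notation $u,\mathcal M,\nu,\mathcal W$. By (12) and (13),
$$
\mathcal I:=\sum_iI_i/D_i\le C\delta^2/r.
$$
We have $\partial_i\mathcal Mh=\rho_i\mathcal M\partial_ih$. By Cauchy–Schwarz, each coordinate Fisher information of $\nu$ is therefore at most $I_i$.

The HWI inequality (Otto and Villani, 2000, Theorem 3) bounds the relative entropy with respect to a smooth log-concave measure by the $W_2$ distance times the square root of the relative Fisher information. After the change of variables $y\mapsto D^{1/2}y$, it combines with Lemma C.4(iii) to give
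$$
\mathrm{KL}(\nu\|\gamma)\le\sqrt{2\mathcal W\mathcal I}.
$$

On the other hand, $s\log s-s+1\ge(s-1)^2/8$ on $[0,4]$. The Hermite expansion and the bound $1-\rho_i^2\le\tau/D_i$ give
$$
8\,\mathrm{KL}(\nu\|\gamma)\ge\|\mathcal Mh-1\|^2\ge\|h-1\|^2-\sum_i(1-\rho_i^2)\|\partial_ih\|^2\ge\|h-1\|^2-4\tau\mathcal I .
$$
Since $\tau\mathcal I\le C\delta^2/L$, the right side is at least $c\delta^2$ when $L$ is large. It follows that
$$
\mathcal W\ge c\,\delta^2r.\tag{16}
$$
In particular, $\tau\,\mathrm{KL}(h\gamma\|\gamma)\le C\mathcal W$. Lemma C.4(ii) and (13) now imply
$$
\|\nabla'u\|^2\le Cnr\mathcal W,\qquad\|\partial_0u\|^2\le CL^2r\mathcal W.\tag{17}
$$

**Step 5: The mixed derivatives.** Split the centered function $\mathcal Mu$ as $f_0(y')+f_1(y)$, where $f_0$ is its Gaussian average over $y_0$. The Hermite expansion gives
$$
\|f_0\|\le\|\nabla'f_0\|\le\|\nabla'u\|,\qquad\|f_1\|\le\|\partial_0u\|,\qquad\|\nabla'f_1\|\le\|\nabla'\partial_0u\|=\|\nabla'\partial_0\tilde\Phi\|.
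$$
Let $\bar p$ be the mean of $p$ on the torus. By Lemma C.4(i),
$$
c_h\mathcal W\le\langle p_v-\bar p,f_0\rangle+\int\big(p(y'+y_0v)-\bar p\big)f_1(y)\,d\gamma(y).
$$
Apply Lemma C.3(iv) to the first term, and to the second term for each fixed $y_0$. With (10) and (17), this yields
$$
\mathcal W\le C\delta\sqrt{r\mathcal W}\Big(\frac1{\sqrt L}+\frac L{\sqrt n}\Big)+\frac{C\delta}{\sqrt n}\|\nabla'\partial_0\tilde\Phi\|.
$$
By (16) and $n\ge L^3$, the first term is at most $C\mathcal W/\sqrt L$. Fix $L$ so large that this is at most $\mathcal W/2$ and that the earlier requirements hold. Using (16) once more,
$$
\|\nabla'\partial_0\tilde\Phi\|\ge c\sqrt n\,\mathcal W/\delta\ge c\,\delta r\sqrt n .
$$

**Step 6: Conclusion.** The right side of (15) is at least $c\delta^2n/L^4$. Since $L$ is now a universal constant, this is at least $c\Delta t^{1/3}$. Take $B=B_0$. ∎

### B.3 Proof of Theorem 1

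For the upper bound, apply Theorem 2(iii) with $G=[d]$ and with $J$ indexing the $k$ largest factors. If $t=d/(k+\varepsilon^2)\ge t_0$, the lower bound is Theorem 3 with $\Delta=1$.

If $t<t_0$, take the Gaussian law with all correlations equal to $1/2$. Its covariance has eigenvalue $(d+1)/2$ in the direction $\mathbf 1/\sqrt d$. By (F2) and (F3), every $j$ satisfies
$$
A_j\ge\frac{c\,d}{d+\varepsilon^2}\ge c\min\{1,t\}\ge c\,\omega(t).\qquad∎
$$

### B.4 Proof of Corollary 1

For a $k$-spread outcome, the normalized vector of latent scores is a convex combination of uniform distributions on sets of size $k$. The upper bound follows from (3) and Theorem 2(iii).

For the lower bound, put the law used in B.3, in dimension $g$, on the coordinates $G$. Let the other coordinates be independent standard Gaussians. By (F2), there is a set $J\subseteq G$ of size $k$ with $\sum_{l\in G}\theta_{jl}\ge c\,\omega(g/(k+\varepsilon^2))$ for every $j\in J$. It remains to find an outcome with $\eta(z)=\sum_{j\in J}z_j$.

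If $\tau=0$, then $Z$ is a function of $X$, because $P$ has a density. We take $Y=\sum_{j\in J}Z_j$.

If $\tau>0$, write $P=e^{-W}$, where $W$ is a positive definite quadratic form plus a Lipschitz function. The density of $X$ given $Z=z$ is proportional to $\exp\{(x\cdot z-\Psi(x))/\tau-W(x)\}$. By (F1), its gradient is integrable, and so integrates to zero. Thus
$$
\mathbb E[\nabla\Psi(X)+\tau\nabla W(X)\mid Z]=Z .
$$
Take $Y=\sum_{j\in J}(\partial_j\Psi+\tau\partial_jW)(X)$. It grows at most linearly in $X$, so it is square integrable. ∎

### B.5 Proof of Corollary 2

Here $\eta=S_1$. By (1), $\sum_j\phi_{Z_j}\le\|\nabla S_1\|^2=A_1$, with equality when $S_1$ is linear. Theorem 1 gives the upper bound in (i). The Gaussian law in B.3 gives the lower bound when $t=d/(1+\varepsilon^2)$ is at most any fixed constant.

For large $t$, use the law in B.2 with $k=1$, a fixed $\Delta$, and $1\in B_0$. Since $\mathbf 1\{a\ge1\}\ge a-a(a-1)/2$ for integers $a\ge0$, (1) gives
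$$
\phi_{Z_l}\ge\theta_{1l}-\tfrac12\|\partial_l^2S_1\|^2 .
$$
By (14), for $i\ge1$ the function $S_1$ depends on the coordinates in $B_i$ only through their sum. Hence $\sum_{l\in B_i}\|\partial_l^2S_1\|^2=q_i^{-1}\|\nabla_{B_i}^2S_1\|^2$.

Theorem 2(i) gives $\|\nabla^2S_1\|^2\le Cd^{2/3}$, while $q_i\ge cn^2r^2\ge cd^{2/3}$. Therefore
$$
\sum_{l\notin B_0}\phi_{Z_l}\ge c\Delta t^{1/3}-C,
$$
which completes (i) on taking $\Delta=1$.

If $\varepsilon\le1$, then $m_i\ge1/2$ in (14). Convexity of $\tilde\Phi$ gives $\partial_lS_l\ge m_i(1-1/q_i)\ge1/4$ almost everywhere for $l\in B_i$. Keeping only the term $j=l$ in the definition of $\phi_{X_l}$ yields $\phi_{X_l}\ge\phi_{Z_l}/16$, and (ii) follows. ∎

## C Supporting lemmas

### C.1 Third derivatives

**Lemma C.1 (Three blocks of indices).** *Let $\Phi$ be smooth with $H=\nabla^2\Phi\succ0$, and define $Q$ and $T_J$ as in B.1. For any nonempty $J_1,J_2,J_3\subseteq[d]$, at every point,*
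$$
\sum_{i\in J_1,\,j\in J_2,\,l\in J_3}(\partial_i\partial_j\partial_l\Phi)^2\le(T_{J_1}T_{J_2}T_{J_3})^{1/3}.
$$

*Proof.* Take orthonormal eigenbases $(u_a),(v_b),(w_c)$ of $H_{J_1},H_{J_2},H_{J_3}$, with eigenvalues $\lambda_a,\mu_b,\nu_c$. Extend these vectors by zeros to $\mathbb R^d$, and put $t_{abc}=\nabla^3\Phi(u_a,v_b,w_c)$. The left side equals $\sum t_{abc}^2$.

In the formula $x^\top H^{-1}x=\sup_y(2x\cdot y-y^\top Hy)$, restrict $y$ to be supported on $J_2$, or on $J_3$. This gives
$$
H^{-1}\succeq\sum_b\frac{v_bv_b^\top}{\mu_b},\qquad H^{-1}\succeq\sum_c\frac{w_cw_c^\top}{\nu_c}.
$$
For symmetric $N$, the expression $\operatorname{tr}(ANBN)$ is nondecreasing in each of $A,B\succeq0$. Hence $u_a^\top Qu_a\ge\sum_{b,c}t_{abc}^2/(\mu_b\nu_c)$. The same argument applies to the other two indices, by symmetry of $\nabla^3\Phi$. Thus
$$
T_{J_1}\ge\sum t_{abc}^2\frac{\lambda_a^2}{\mu_b\nu_c},\qquad
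T_{J_2}\ge\sum t_{abc}^2\frac{\mu_b^2}{\lambda_a\nu_c},\qquad
T_{J_3}\ge\sum t_{abc}^2\frac{\nu_c^2}{\lambda_a\mu_b}.
$$
The three weights have product one, so Hölder's inequality finishes the proof. ∎

The first bound in the next lemma is a known consequence of (4); see Eldan (2013). The second uses the $L_2$ proof of the Brascamp–Lieb inequality with its remainder retained. Remainder terms for that inequality appear in Hargé (2008) and Cordero-Erausquin (2017).

**Lemma C.2 (Third moments and the Brascamp–Lieb deficit).** *Let $\xi$ have a regular density $e^{-F}$ and covariance $\Omega$. Put $\bar\xi=\xi-\mathbb E\xi$ and*
$$
M_v=\Omega^{-1/2}\,\mathbb E[(v\cdot\bar\xi)\,\bar\xi\bar\xi^\top]\,\Omega^{-1/2}.
$$
*Then, for every vector $v$,*
$$
|M_v|^2\le4K\,v^\top\Omega v,\qquad
|M_v|^2\le4K\,v^\top\big(\mathbb E[\nabla^2F(\xi)^{-1}]-\Omega\big)v .
$$

*Proof.* Replacing $\xi$ by $\Omega^{-1/2}\bar\xi$ and $v$ by $\Omega^{1/2}v$, we may assume that $\xi$ is centered and $\Omega=I$. Put $q(x)=x^\top M_vx$, so that $|M_v|^2=\mathbb E[(v\cdot\xi)q(\xi)]$. By (4), $\operatorname{Var}q(\xi)\le4K|M_v|^2$. Cauchy–Schwarz gives the first bound.

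For $w\in C_c^\infty$, put $f=\nabla F\cdot\nabla w-\operatorname{tr}\nabla^2w$. Integration by parts and Bochner's identity give
$$
\mathbb E[f\,v\cdot\xi]=\mathbb E[v\cdot\nabla w],\qquad
\mathbb Ef^2=\mathbb E|\nabla^2w|^2+\mathbb E[\nabla w^\top\nabla^2F\,\nabla w].
$$
Completing the square in $\nabla w$, we find
$$
\mathbb E|\nabla^2w|^2\le\mathbb E[v^\top(\nabla^2F)^{-1}v]+\mathbb Ef^2-2\mathbb E[f\,v\cdot\xi].
$$
Also $\mathbb E[fq]=2\mathbb E[(\nabla w-\mathbb E\nabla w)\cdot M_v\xi]$. Applying (4) to the components of $\nabla w$ gives
$$
(\mathbb E[fq])^2\le4K|M_v|^2\,\mathbb E|\nabla^2w|^2 .
$$
Such functions $f$ are dense among the centered functions in $L_2(e^{-F})$ (Cordero-Erausquin, Fradelizi and Maurey, 2004). Combine the last two displays and let $f\to v\cdot x$ to obtain the second bound. ∎

### C.2 Periodic perturbations of the Gaussian

For a lattice $\Lambda\subset\mathbb R^n$ with dual $\Lambda^*$, the symbols $\|\cdot\|_\Lambda$ and $\operatorname{Var}_\Lambda$ refer to the uniform probability measure on the torus $\mathbb R^n/\Lambda$.

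**Lemma C.3 (A rapidly varying semiconvex function).** *For every $n\ge2$ there are a lattice $\Lambda$ and an even, $\Lambda$-periodic function $V\ge0$ with the following properties.*

(i) *Every nonzero $w\in\Lambda^*$ has $|w|\ge\sqrt n$. Consequently $\operatorname{Var}_\Lambda f\le\|\nabla f\|_\Lambda^2/(4\pi^2n)$ for periodic $f$.*

(ii) *For every $a\in\mathbb R^n$, the image of $\mathcal N(a,I)$ on the torus has density between $1/2$ and $3/2$.*

(iii) *$V$ is $\sqrt n$-Lipschitz, and $V+|x|^2/2$ is convex. Moreover, $V=0$ on half of the torus, and $V\ge c$ on at least a quarter of it.*

(iv) *If $f$ is periodic with mean zero on the torus, then $|\langle f,g\rangle|\le Cn^{-1/2}\|f\|_\Lambda(\|g\|+\|\nabla g\|)$ whenever the norms on the right are finite.*

*Proof.* (i) The Minkowski–Hlawka theorem (Hlawka, 1943) provides a lattice of covolume one with no nonzero point in the centered open ball of volume one. The unit ball has volume at most $(2\pi e/n)^{n/2}$. Let $\Lambda^*$ be this lattice dilated by $\sqrt{2\pi e}$. Its nonzero vectors have length at least $\sqrt n$, and its dual $\Lambda$ has covolume $(2\pi e)^{-n/2}$. The variance bound follows from Fourier series.

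(ii) By Poisson summation, the density differs from one by at most $\sum_{w\in\Lambda^*\setminus\{0\}}e^{-2\pi^2|w|^2}$. By volume comparison, at most $(2j+3)^n$ dual vectors have length less than $(j+1)\sqrt n$. The sum is therefore at most $\sum_{j\ge1}(2j+3)^ne^{-2\pi^2j^2n}<1/2$.

(iii) Let $R$ be the median of $\operatorname{dist}(x,\Lambda)$ on the torus, and define
$$
V(x)=\tfrac12\max\{R^2-\operatorname{dist}(x,\Lambda)^2,\,0\}.
$$
Banaszczyk's (1993) transference theorem states that the covering radius of $\Lambda$ times the shortest nonzero length in $\Lambda^*$ is at most $n/2$. Hence $R\le\sqrt n/2$. The ball of radius $R$ has volume at least half the covolume of $\Lambda$, so $R\ge\sqrt n/(4\pi e)$.

The function $V$ is even and $R$-Lipschitz, and it vanishes on half of the torus. The function $V+|x|^2/2$ is the supremum of $|x|^2/2$ and the affine functions $a\cdot x+(R^2-|a|^2)/2$ for $a\in\Lambda$, so it is convex.

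On the Voronoi cell of the origin, $\operatorname{dist}(x,\Lambda)=|x|$. This cell is star-shaped, so the set where the distance is at most $(1-\frac1{2n})R$ has measure at least $\frac12(1-\frac1{2n})^n\ge\frac14$. On that set, $V\ge R^2/(4n)\ge c$.

(iv) By (ii) and approximation, we may assume that $f$ is a trigonometric polynomial. By (i), $f=\operatorname{div}F$ for a smooth periodic vector field with $\|F\|_\Lambda\le\|f\|_\Lambda/(2\pi\sqrt n)$. Gaussian integration by parts gives
$$
\langle f,g\rangle=\mathbb E[(Z\cdot F)g]-\mathbb E[F\cdot\nabla g].
$$
By (ii), $\|F\|^2\le\frac32\|F\|_\Lambda^2$. If $\varphi$ is the Gaussian density and $a$ is a unit vector, then
$$
(x\cdot a)^2\varphi(x)\le2\cosh(x\cdot a)\varphi(x)=\sqrt e\,\{\varphi(x-a)+\varphi(x+a)\}.
$$
The field $F$ is constant on each coset of $\Lambda$. Sum this inequality over the coset, with $a$ the direction of $F$, and use (ii). This gives $\mathbb E(Z\cdot F)^2\le3\sqrt e\,\|F\|_\Lambda^2$, and Cauchy–Schwarz completes the proof. ∎

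For the last lemma, let $\gamma$ be a standard Gaussian measure, and let $h$ be a bounded positive density with respect to $\gamma$ such that $U\sim h\gamma$ is centered. Let $D$ be a positive diagonal matrix, and let $\tilde\Phi$ be the potential for the law of $DU$. Define $\rho_i\in(0,1]$ by $D_i(1-\rho_i^2)=\tau\rho_i$, and put
$$
u(z)=\tilde\Phi(z)-\tfrac12\sum_i\rho_iD_iz_i^2-\text{const},\qquad\int u\,d\gamma=0 .
$$
Let $\mathcal M$ be the Markov kernel from $y$ to $\bigotimes_i\mathcal N(\rho_iy_i,1-\rho_i^2)$. It is self-adjoint in $L_2(\gamma)$ and multiplies the Hermite coefficient at $\alpha$ by $\prod_i\rho_i^{\alpha_i}$. Finally, put $\nu=(\mathcal Mh)\gamma$, and let $W_D^2$ be the optimal transport cost for $\sum_iD_i(y_i-z_i)^2$.

**Lemma C.4 (Comparison with the Gaussian coupling).** *For every $\tau\ge0$ there is a finite number $\mathcal W\ge0$ such that:*

(i) $\mathcal W\le\langle h,\mathcal Mu\rangle$;

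(ii) $\sum_i\|\partial_iu\|^2/D_i\le2\mathcal W+2\tau\,\mathrm{KL}(h\gamma\|\gamma)$;

(iii) $W_D^2(\nu,\gamma)\le2\mathcal W$.

*Proof.* In all cases,
$$
\partial_iu(Z)=D_i\big(\mathbb E[U_i\mid Z]-\rho_iZ_i\big).\tag{18}
$$
So $\nabla u$, and hence $u$, is in $L_2(\gamma)$.

Suppose first that $\tau=0$, so that $\mathcal M$ is the identity. Put $\mathcal W=\frac12\mathbb E\sum_iD_i(U_i-Z_i)^2$. Statements (ii) and (iii) are immediate. Convexity and $\nabla\tilde\Phi(Z)=DU$ give $u(U)-u(Z)\ge\frac12\sum_iD_i(U_i-Z_i)^2$. Taking expectations proves (i).

Now suppose that $\tau>0$. Let $\pi$ be the law of $(U,Z)$, and define
$$
\pi_1(dy,dz)=h(y)\gamma(dy)\mathcal M(y,dz),\qquad\pi_0(dy,dz)=\gamma(dy)\mathcal M(y,dz).
$$
By (F1) and (F3), $d\pi/d\pi_1=\exp\{-(u(z)+u^*(y))/\tau\}$ for some $u^*\in L_1(h\gamma)$. Put
$$
\mathcal W=\tau\,\mathrm{KL}(\pi\|\pi_1)=-\mathbb Eu^*(U).
$$
The second marginal of $\pi_1$ is $\nu$. Therefore $0\le\tau\,\mathrm{KL}(\pi_1\|\pi)=\int u\,d\nu-\mathcal W$, which is (i).

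For (ii), note that $\tau\,\mathrm{KL}(\pi\|\pi_0)=\mathcal W+\tau\,\mathrm{KL}(h\gamma\|\gamma)$. The measures $\pi$ and $\pi_0$ have the same second marginal. Under $\pi_0$, the first variable given $z$ is Gaussian, with independent coordinates of means $\rho_iz_i$ and variances $1-\rho_i^2\le\tau/D_i$. The divergence from a Gaussian law is at least half the squared Mahalanobis distance between the means. With (18), this gives $2\tau\,\mathrm{KL}(\pi\|\pi_0)\ge\sum_i\|\partial_iu\|^2/D_i$.

For (iii), the measures $\pi$ and $\pi_1$ have the same first marginal. Talagrand's (1996) inequality $W_2^2(\cdot,\gamma)\le2\mathrm{KL}(\cdot\|\gamma)$, rescaled to the variances $1-\rho_i^2\le\tau/D_i$, gives
$$
W_D^2\big(\pi(\cdot\mid y),\mathcal M(y,\cdot)\big)\le2\tau\,\mathrm{KL}\big(\pi(\cdot\mid y)\,\|\,\mathcal M(y,\cdot)\big).
$$
Average over $y\sim h\gamma$ and use the joint convexity of $W_D^2$. ∎

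## References

Balasubramanian, K. and Kasiviswanathan, S. (2026). A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.

Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296.

Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.

Chang, T.-E. and Chen, A. (2026). Bias correction for relative importance measures via doubly stochastic reallocation. arXiv:2607.13850.

Chen, Y. and Klartag, B. (2026). Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307.

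Chewi, S. and Pooladian, A.-A. (2023). An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.* 361. arXiv:2203.04954.

Colombo, M. and Fathi, M. (2021). Bounds on optimal transport maps onto log-concave measures. *J. Differential Equations* 271.

Cordero-Erausquin, D. (2017). Transport inequalities for log-concave measures, quantitative forms, and applications. *Canad. J. Math.* 69.

Cordero-Erausquin, D. and Figalli, A. (2019). Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.* 39.

Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214.

Du, J.-H., Roeder, K. and Wasserman, L. (2025). Disentangled feature importance. arXiv:2507.00260.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.

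Genizi, A. (1993). Decomposition of $R^2$ in multiple regression with correlated regressors. *Statist. Sinica* 3.

Gwóźdź, M. (2026). Dimension-free Lipschitz bounds for Brenier maps to compact log-concave targets. arXiv:2608.15906.

Hargé, G. (2008). Reinforcement of an inequality due to Brascamp and Lieb. *J. Funct. Anal.* 254.

Hlawka, E. (1943). Zur Geometrie der Zahlen. *Math. Z.* 49.

Kipp, C. and Milman, E. (2026). A simple proof of the slicing theorem via Gaussian transport. arXiv:2611.41211.

Klartag, B. and Kolesnikov, A. V. (2015). Eigenvalue distribution of optimal transportation. *Anal. PDE* 8. arXiv:1402.2636.

Kolesnikov, A. V. (2013). On Sobolev regularity of mass transport and transportation inequalities. *Theory Probab. Appl.* 57.

Kolesnikov, A. V. (2014). Hessian metrics, CD(K,N)-spaces, and optimal transportation of log-concave measures. *Discrete Contin. Dyn. Syst.* 34.

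Milman, E. (2026). Presenting a simple proof of the KLS theorem via the moment map. arXiv:2612.30976.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807.

Nutz, M. (2022). *Introduction to Entropic Optimal Transport*. Lecture notes, Columbia University.

OpenAI (2026). A sharp entropy bound and the simplex inequality for isotropic constants. Preprint, github.com/openai/math.

Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173.

Song, Z. and Zhang, X. (2026). An O(1) bound for the KLS constant. arXiv:2610.01447v2.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.

Zhang, H. (2026). The entropy of the score for log-concave measures. arXiv:2612.50034.
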